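# The Minimax Regret of Online Bayesian Persuasion in Types, Actions, and States

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion with partial feedback, a sender repeatedly commits to a signaling scheme against receivers of adversarially chosen types, and sees only their actions. Castiglioni, Celli, Marchesi, and Gatti obtained average regret of order $T^{-1/5}$ over $T$ rounds. Bernasconi et al. improved this to $\tilde O(n^{3/2}T^{-1/2})$ for $n$ types. We determine how the optimal regret depends on all the size parameters of the instance. With $n$ types, $m$ actions, $d$ states of nature, and $T\ge n^3$, it is

$$\Theta\left(\sqrt{\frac nT\,\min\Big\{n,\ d\ln m+(d-2)\ln\Big(1+\frac nd\Big)\Big\}}\right),$$

with absolute constants and no hidden logarithms. The upper bound holds for every $T$ and is attained by an explicit algorithm. For shorter horizons, we determine the minimax regret within a factor $O(\sqrt{\ln(nm)})$.

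## 1 Introduction

The persuasion model of Kamenica and Gentzkow [16] describes how a *sender* who observes a state of nature should release information to a *receiver* who must act on it. The best way to do so depends on the receiver's payoffs, which a seller or a platform seldom knows. Castiglioni, Celli, Marchesi, and Gatti [7] therefore proposed an online version, in which the receiver's *type* may change in every round. Their Theorem 4 shows that observing actions alone suffices for average regret

$$O\big(nm^{2/3}d\,\log^{1/3}(mn+d)\,T^{-1/5}\big).$$

The right exponent of $T$ is now known to be $-1/2$ [5]. This paper asks how much each type, action, and state costs.

**Our model and results** We keep the model of [7]. For $n,m,d\ge2$, let

$$\Lambda:=\min\Big\{n,\ d\ln m+(d-2)\ln\Big(1+\frac nd\Big)\Big\}.$$

Section 4 gives an algorithm with average regret at most $45\sqrt{n\Lambda/T}$. Section 5 gives a matching lower bound for every triple $(n,m,d)$ and every $T\ge n^3$. The table lists some special cases.

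| Instance class | Order of $\sqrt T\times$ minimax regret |
|---|---|
| $d=2$, fixed $m$ | $\sqrt n$ |
| fixed $d\ge3$, fixed $m$ | $\sqrt{n\ln n}$ |
| $d=2$, $m\le 2^n$ | $\sqrt{n\ln m}$ |
| $3\le d\le n$ | $\min\{n,\sqrt{nd\ln(nm/d)}\}$ |

Most of the work lies in the lower bound, where two obstacles prevent the use of a generic hard bandit instance. With few actions, the sets of persuaded types must come from an arrangement of hyperplanes, possibly just lines in a plane. With many actions, the receiver's choice can reveal much more than the sender's payoff does.

**Related works** The closest work is that of Bernasconi et al. [5], who reduce the problem to an $n$-dimensional linear bandit and obtain $O(n^{3/2}\sqrt{\log T/T})$.¹ Balcan et al. [2] allow side information and obtain $O(n\log T/\sqrt T)$ for i.i.d. types. The analogous problem for Stackelberg games goes back to Balcan et al. [3]. For one follower with an i.i.d. type and $d$ leader actions, Personnat et al. [17] place the regret between $\Omega(\sqrt{\min\{n,d\}/T})$ and $\tilde O(\min\{n,\sqrt{dn^dm^{2d}}\}/\sqrt T)$.

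One can also combine the reduction of [5] with the algorithm of Bubeck et al. [6], run on the extreme signaling schemes of [7]. This gives $O(d\sqrt{n\ln(nm)/T})$.² That bound already has the right power of $n$ for fixed $d$. It can lose a factor $\sqrt d$, it misses the rate for two states, and it leaves open whether the logarithms are necessary.

Our proofs use several known ideas.

- The algorithm uses Tsallis regularization [1] with a tuning in the spirit of Kale [15], the least-squares estimator of Dani et al. [11], and a variance bonus as in Bartlett et al. [4].
- Reducing regret to the detection of one special block follows Chen et al. [9], Ito [14], and Chase et al. [8]. Adding up tasks that share one noisy observation follows Cohen et al. [10].
- Our point–line configuration is Elekes's grid [12]. A Gaussian background hides a signal from adaptive measurements in Price and Woodruff [18]. Truncated second moments go back to Ingster [13], and Simchowitz et al. [19] truncate likelihoods under adaptive queries.

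¹ This is the bound in their Corollary 3.4. In the arXiv version, Theorem 4.1, which applies that corollary, prints the exponent as $2/3$.

² An extreme scheme uses at most $d$ posteriors from the set $\hat\Xi$ of Section 2.1, so there are at most $|\hat\Xi|^d$ extreme schemes. We do not use the smaller count in [7, Lemma 2], whose argument bounds the number of posteriors but not the number of schemes.

## 2 Preliminaries

An instance has a set $\mathcal K$ of $n$ types, a set $\mathcal A$ of $m$ actions, and a set $\Theta$ of $d$ states with a full-support prior $\mu$. In state $\theta$, action $a$ gives $u^k_\theta(a)\in[0,1]$ to a receiver of type $k$ and $u^{\mathsf s}_\theta(a)\in[0,1]$ to the sender. The sender knows the instance. We write $[x]=\{1,\dots,x\}$.

### 2.1 Signaling schemes as distributions over posteriors

Each signal induces a posterior $\xi\in\Xi:=\Delta_\Theta$. As usual, we identify a signaling scheme with a finitely supported distribution $\mathbf w$ on $\Xi$ with mean $\mu$ [16].

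At posterior $\xi$, type $k$ plays an action $b^k_\xi$ maximizing $\sum_\theta\xi_\theta u^k_\theta(a)$. Ties favor the sender, and any remaining ties follow a fixed order on $\mathcal A$. Let

$$u^{\mathsf s}(\xi,k):=\sum_\theta\xi_\theta u^{\mathsf s}_\theta(b^k_\xi),\qquad u^{\mathsf s}(\mathbf w,k):=\mathbb E_{\xi\sim\mathbf w}\,u^{\mathsf s}(\xi,k).$$

For each tuple $(a^k)_{k\in\mathcal K}$, the posteriors at which every $a^k$ is optimal for type $k$ form a polytope. Let $\hat\Xi$ be the set of vertices of all these polytopes, and let $\hat W$ be the set of schemes supported on $\hat\Xi$.

By [7, Lemma 1], for every sequence of types, some scheme in $\hat W$ maximizes the sender's total utility over all schemes. Indeed, after a posterior is split into the vertices of its polytope, the original responses remain optimal, and ties favor the sender.

### 2.2 Example

Take two equally likely states, so that a posterior is a number $\xi\in[0,1]$. The sender earns $1$ if the receiver accepts and $0$ otherwise. One type accepts when $\xi\ge3/4$, and the other when $\xi\le1/4$. No posterior persuades both.

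Inducing $3/4$ with probability $2/3$, and $0$ otherwise, earns $2/3$ against the first type and $1/3$ against the second. The mirror scheme reverses these values.

## 3 The online framework and its minimax regret

An adversary fixes types $k^1,\dots,k^T$ in advance. In round $t$, the sender commits to a scheme $\mathbf w^t$, observes a fresh state, and sends a signal, which induces $\xi^t\sim\mathbf w^t$. She then observes the action $a^t=b^{k^t}_{\xi^t}$, but not $k^t$. Her average regret is

$$R^T:=\max_{\mathbf w}\frac1T\sum_{t=1}^T\Big(u^{\mathsf s}(\mathbf w,k^t)-\mathbb E\,u^{\mathsf s}(\mathbf w^t,k^t)\Big).$$

Let $\mathcal R^T(n,m,d)$ be the supremum, over instances with at most $n$ types, $m$ actions, and $d$ states, of $\inf_{\text{algorithm}}\max_{k^1,\dots,k^T}R^T$. We place no restriction on running time.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n,m,d\ge2$ and $T\ge n^3$,*

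$$c\sqrt{\frac{n\Lambda}{T}}\ \le\ \mathcal R^T(n,m,d)\ \le\ 45\sqrt{\frac{n\Lambda}{T}}.$$

*For every $T\ge1$, the upper bound still holds, and*

$$\mathcal R^T(n,m,d)\ge c\min\Big\{1,\sqrt{n\min\{n,d\}/T}\Big\}.$$

The next two sections present the ingredients. Appendices A and B prove them, and Appendix C assembles the theorem.

## 4 Regret upper bound

We let the algorithm learn over *sets of types*. For a posterior $\xi$ and a threshold $\alpha\in(0,1]$, define

$$S(\xi,\alpha):=\{k\in\mathcal K: u^{\mathsf s}(\xi,k)\ge\alpha\}.$$

For $\mathbf w\in\hat W$, let $p^{\mathbf w}$ be the law of $S(\xi,\alpha)$ when $\xi\sim\mathbf w$ and $\alpha$ is independent and uniform. Then

$$u^{\mathsf s}(\mathbf w,k)=\sum_S p^{\mathbf w}_S\,\mathbb I\{k\in S\}.\tag{1}$$

Let $\mathcal F$ be the family of sets that have positive probability under some $p^{\mathbf w}$, and let $\mathcal P:=\{p^{\mathbf w}:\mathbf w\in\hat W\}\subseteq\Delta_{\mathcal F}$. The set $\mathcal P$ is a polytope, and by convexity it contains a strictly positive vector. Put

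$$H:=\max\{2,\ln(|\mathcal F|/n)\}.$$

**Lemma 1.** *It holds that $H\le6\Lambda$.*

The prior may allow some sets only with tiny probability, so mixing in an exploration distribution need not keep the estimates of their utilities small. Algorithm 1 instead truncates the estimates and adds a bonus that covers the resulting bias. Below, $\mathbf 1_S\in\mathbb R^n$ is the indicator vector of $S$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$.

---

**Algorithm 1** LEVEL-SET PERSUASION

Set $\beta=1/H$, $\ \eta=\frac12n^\beta\sqrt{H/(nT)}$, and $\ \Psi(p)=-\frac1{\beta(1-\beta)}\sum_Sp_S^{1-\beta}$. For $t=1,\dots,T$:

1. Let $p^t$ maximize $F_t(p):=\eta\sum_{s<t}\langle p,\tilde u^s\rangle-\Psi(p)$ over $\mathcal P$.
2. Commit to $\mathbf w^t\in\hat W$ with $p^{\mathbf w^t}=p^t$. Record $\xi^t$ and $a^t$.
3. Draw $\alpha^t$ uniformly from $(0,1]$. Set $S^t=S(\xi^t,\alpha^t)$ and $y^t=\mathbb I\{\sum_\theta\xi^t_\theta u^{\mathsf s}_\theta(a^t)\ge\alpha^t\}$.
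4. Let $\Sigma=\sum_Sp^t_S\mathbf 1_S\mathbf 1_S^\top$. For each $S\in\mathcal F$, set
$$\hat u_S=y^t\,\mathbf 1_S^\top\Sigma^+\mathbf 1_{S^t},\qquad \nu_S=\mathbf 1_S^\top\Sigma^+\mathbf 1_S,\qquad \eta_S=\eta\,(p^t_S)^\beta.$$
5. If $\eta_S\nu_S>1$, set $\tilde u^t_S=1$. Otherwise, set $\tilde u^t_S=\min\{\hat u_S,\frac1{2\eta_S}\}+\eta_S\nu_S$.

---

Every $p^t$ is strictly positive, because a partial derivative of $-\Psi$ tends to $+\infty$ as the corresponding coordinate tends to zero.

**Theorem 2.** *For every sequence of types, Algorithm 1 has regret $R^T\le18\sqrt{nH/T}$.*

The proof rests on the following properties of the estimates. Here $\mathbb E_t$ denotes expectation given the rounds before $t$.

**Lemma 2.** *If $\eta\le1/2$, then for every $t$ and $S$,*

$$0\le\mathbb E_t\tilde u^t_S-\mathbb I\{k^t\in S\}\le\eta_S\nu_S,\qquad \mathbb E_t(\tilde u^t_S)^2\le3\nu_S,\qquad \eta_S\tilde u^t_S\le1.$$

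*Moreover, $\sum_Sp^t_S\eta_S\nu_S\le\eta n^{1-\beta}$.*

## 5 Regret lower bound

We define a search problem on points and lines, embed it into persuasion instances, and show that it is hard.

### 5.1 The grid game

Fix integers $g,r\ge1$ and an even integer $B\ge200$, and put $N:=gBr^4$. Let $V:=[r^2]\times[r^3]$, and let $\mathcal L$ be the set of lines with slope in $[r]$ that meet $V$. Their intercepts are integers of absolute value less than $r^3$, so $|\mathcal L|\le2r^4$.

A *pencil* is the set of all lines of $\mathcal L$ through some point of the plane. A pencil has at most $r$ lines, and the pencil $X_v$ of a point $v\in V$ has exactly $r$. Every single line is a pencil, and there are at most $|\mathcal L|^2\le4r^8$ nonempty pencils.

A *block* is a translate of $(V,\mathcal L)$. Stack $B$ blocks vertically, so that their grid points form a set symmetric about the origin. Space them so widely that lines of different blocks do not meet in the strip

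$$Z_0:=\{(x,y):|x|\le(2g+1)^2r^2\}.$$

The *grid game* consists of $g$ copies of this picture, called *tasks*. A *position* is a tuple $z=(z_1,\dots,z_g)\in Z:=Z_0^g$. It is a *target* if every $z_l$ is a grid point, so there are $(Br^5)^g$ targets.

A *weighting* $h$ gives each line $e$ of each task a weight $h_e\ge0$, with total weight at most $1/(4g)$ in every task. Let $h_l(z_l)$ be the total weight of the lines of task $l$ through $z_l$, and let $h(z):=\sum_lh_l(z_l)$.

### 5.2 Embedding the game

**Definition 1** (Simulation). *An instance simulates the grid game if there are a map $z:\Xi\to Z$, a set $\Xi^\star\subseteq\Xi$ mapped into the targets, and constants $u_0$ and $u_1\ge1/12$, together with a type distribution $\pi_h$ for each weighting $h$, such that:*

1. *For each $\xi$, the law of $b^k_\xi$ under $k\sim\pi_h$ can be generated from one bit of mean $\frac12+h(z(\xi))$, by a randomized rule that does not depend on $h$.*
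2. *For each $\xi$, we have $\mathbb E_{k\sim\pi_h}u^{\mathsf s}(\xi,k)\le u_0+u_1h(z(\xi))$, with equality on $\Xi^\star$.*
3. *For each target $z^\star$, some scheme supported on $\Xi^\star$ has $z(\xi)=z^\star$ with probability at least $1/2$.*

The first condition applies to *every* posterior, so the sender cannot learn faster by using unintended signals.

**Lemma 3.** *The grid game is simulated by instances with at most $14N$ types and each of the following sizes:*

- *(a) $2$ actions and $2g+1$ states;*
- *(b) $4r^2-2$ actions and $2$ states, if $g=1$;*
- *(c) at most $3(Br^5)^{g_2}$ actions, for any factorization $g=g_1g_2$, with $2$ states if $g_1=1$ and $2g_1+1$ states otherwise.*

Part (c) produces the product $d\ln m$ in $\Lambda$. It pairs the types so that all but two of the actions occur with probabilities that do not depend on $h$.

### 5.3 Hiding a point

The adversary adds weight to the lines through one grid point. To stop the sender from finding these lines one at a time, he also perturbs all lines by a random *mask*. For large $r$, the mask dominates the added weight on a typical line, while the added weight dominates on the whole pencil.

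For $\vartheta\in\mathbb R^{\mathcal L}$, write $\vartheta(X)=\sum_{e\in X}\vartheta_e$. A *tester* adaptively chooses pencils $X$ and offsets $o\in[0,1/4]$. Each such query returns a fresh bit of mean $\frac12+o+\vartheta(X)$. At the end, the tester outputs $0$ or $1$.

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $r_0\ge2$ with the following property. Suppose that $r=1$ or $r\ge r_0$, and that*

$$0<\epsilon\le\frac1{20r^2},\qquad \tau\epsilon^2\le c_0r^4\ln(2r).$$

*Then there is a zero-mean random vector $\zeta\in\mathbb R^{\mathcal L}$, equal to zero if $r=1$, that always satisfies*

$$|\zeta(X)|\le\frac\epsilon{10}\sqrt{|X|/r}\quad\text{for every pencil }X.\tag{2}$$

*Moreover, for any tester making at most $\tau$ queries, the probability of output $1$ differs by at most $1/10$ between the hypotheses*

$$\vartheta=\zeta\qquad\text{and}\qquad\vartheta=\zeta+\frac\epsilon r\mathbf 1_{X_v},$$

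*where $v$ is uniform on $V$ and independent of $\zeta$.*

Hiding a point in one random block of each task turns this into a regret bound.

**Lemma 5.** *Suppose that $r=1$, or that $r\ge r_0$ and $T\ge N^3$. On an instance that simulates the grid game, every algorithm suffers, for some sequence of types,*

$$R^T\ge c_1\min\Big\{1,\sqrt{Ng\ln(2r)/T}\Big\},$$

*where $c_1>0$ is an absolute constant.*

## 6 Discussion and future works

Theorem 1 determines the cost of types, actions, and states up to constants, which we have not tried to optimize. Two questions remain.

First, our proof that the logarithms are necessary uses $T\ge n^3$, because all the masks must fit into one probability distribution over types. For shorter horizons, a gap of $O(\sqrt{\ln(nm)})$ remains.

Second, each round of Algorithm 1 solves a convex program whose size is polynomial in $n$ and $m$ only for fixed $d$. No-regret learning in polynomial time is impossible in general unless $\mathsf{NP}\subseteq\mathsf{RP}$ [7, Theorem 2]. We do not know whether the rate of Theorem 1 can be reached efficiently with an oracle for the offline problem.

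## A Proofs omitted from Section 4

### A.1 Proof of Lemma 1

Since $|\mathcal F|\le2^n$ and $n\ge2$, we have $H\le n$.

For the other bound, let $M=n\binom m2$. Each point of $\hat\Xi$ is determined by $d-1$ hyperplanes, chosen among at most $M$ indifference hyperplanes and the $d$ facets of $\Xi$. At a fixed posterior, $u^{\mathsf s}(\xi,\cdot)$ takes at most $m$ values. Hence

$$|\mathcal F|\le(m+1)\binom{M+d}{d-1}=(m+1)\,\frac{M+d}{d-1}\binom{M+d-1}{d-2}.$$

Here $m+1\le m^2$ and $\frac{M+d}{d-1}\le M+2\le nm^2$. The last binomial coefficient equals $1$ if $d=2$. If $d\ge3$, then $d-2\ge d/3$, so it is at most

$$\big(3e(1+M/d)\big)^{d-2}\le\big(m^6(1+n/d)\big)^{d-2}.$$

Thus $\ln(|\mathcal F|/n)\le6d\ln m+(d-2)\ln(1+n/d)$. The right side also exceeds $2$. ∎

### A.2 Proof of Lemma 2

Given the past, $S^t\sim p^t$, and $y^t=\mathbb I\{k^t\in S^t\}$. Since $p^t_S>0$, the vector $\mathbf 1_S$ lies in the range of $\Sigma$. Therefore

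$$\mathbb E_t\hat u_S=\mathbf 1_S^\top\Sigma^+\Sigma\,\mathbf 1_{\{k^t\}}=\mathbb I\{k^t\in S\},\qquad \mathbb E_t\hat u_S^2\le\mathbf 1_S^\top\Sigma^+\Sigma\Sigma^+\mathbf 1_S=\nu_S.$$

Note that $\eta_S\le1/2$. If $\eta_S\nu_S>1$, then $\tilde u^t_S=1$, and the three bounds are immediate.

Suppose that $\eta_S\nu_S\le1$. The inequality $(x-a)_+\le x^2/(4a)$, for $a>0$, shows that truncation lowers the mean by at most $\eta_S\nu_S/2$. This gives the first bound. The other two follow from

$$\mathbb E_t(\tilde u^t_S)^2\le2\nu_S+2(\eta_S\nu_S)^2\le3\nu_S,\qquad \eta_S\tilde u^t_S\le\tfrac12+\eta_S\le1.$$

Finally, $\sum_Sp^t_S\nu_S=\operatorname{rank}\Sigma\le n$. The relation $\Sigma\succeq p^t_S\mathbf 1_S\mathbf 1_S^\top$ gives $\nu_S\ge p^t_S\nu_S^2$, so $p^t_S\nu_S\le1$. By Hölder's inequality,

$$\sum_S(p^t_S)^\beta\,(p^t_S\nu_S)\le\Big(\sum_S(p^t_S\nu_S)^{1/(1-\beta)}\Big)^{1-\beta}\le n^{1-\beta}.\qquad∎$$

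### A.3 Proof of Theorem 2

If $T<H$, the claim follows from $R^T\le1$. Assume $T\ge H$. Then $\eta\le1/2$, because $\beta\le1/2$.

Let $\mathbf w^\star\in\hat W$ be best in hindsight, let $p^\star=p^{\mathbf w^\star}$, and let $D$ be the Bregman divergence of $\Psi$. Optimality of $p^t$ gives $F_t(p^{t+1})\le F_t(p^t)-D(p^{t+1},p^t)$. Summing over $t$ and using $F_{T+1}(p^\star)\le F_{T+1}(p^{T+1})$, we get

$$\eta\sum_t\langle p^\star-p^t,\tilde u^t\rangle\le\Psi(p^\star)-\Psi(p^1)+\sum_t\Big(\eta\langle p^{t+1}-p^t,\tilde u^t\rangle-D(p^{t+1},p^t)\Big).\tag{3}$$

The first difference is at most $2H|\mathcal F|^\beta\le2eHn^\beta$.

Put $x=p^{t+1}_S/p^t_S$ and $a=\eta_S\tilde u^t_S\le1$. Coordinate $S$ contributes $(p^t_S)^{1-\beta}\big((x-1)a-\varphi(x)\big)$ to the $t$-th summand in (3), where $\varphi(1)=0$ and $\varphi'(x)=(1-x^{-\beta})/\beta$.

The maximum of $(x-1)a-\varphi(x)$ over $x>0$ is attained at $x=(1-\beta a)^{-1/\beta}$. As a function of $a$, this maximum and its derivative vanish at $0$. Its second derivative is $(1-\beta a)^{-1/\beta-1}$, which is at most $8$ for $a\le1$ and $\beta\le1/2$. So the maximum is at most $4a^2$.

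By Lemma 2, the $t$-th summand thus has conditional expectation at most

$$12\sum_S(p^t_S)^{1-\beta}\eta_S^2\nu_S=12\eta\sum_Sp^t_S\eta_S\nu_S\le12\eta^2n^{1-\beta}.$$

Equation (1) and Lemma 2 also give

$$u^{\mathsf s}(\mathbf w^\star,k^t)-u^{\mathsf s}(\mathbf w^t,k^t)\le\mathbb E_t\langle p^\star-p^t,\tilde u^t\rangle+\eta n^{1-\beta}.$$

Consequently,

$$TR^T\le\frac{2eHn^\beta}\eta+13\eta n^{1-\beta}T=(4e+6.5)\sqrt{nHT}\le18\sqrt{nHT}.\qquad∎$$

## B Proofs omitted from Section 5

### B.1 Proof of Lemma 3

We specify the receiver's utilities as affine functions of the posterior. Such functions are expectations of state-dependent utilities. A common shift and positive scaling puts those utilities in $[0,1]$ without changing any response.

**Basic types** A *basic type* $k$ is an affine function $f_k$ on $Z$, and it *accepts* $z$ if $f_k(z)\ge0$.

For each line $e$ of task $l$, take two basic types $\pm f_e$, where $f_e(z)=0$ exactly when $z_l\in e$. Give each probability $h_e$. For each task $l$, also take two constant types $\pm1$, each with probability $\frac1{2g}-\sum_eh_e$, where the sum is over the lines of that task.

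There are at most $g(4Br^4+2)\le6N$ basic types. Both types of a line accept on the line, and exactly one accepts off it. Hence, within task $l$,

$$\text{accepting mass}=\frac1{2g}+h_l(z_l),\qquad\text{rejecting mass}=\frac1{2g}-h_l(z_l).\tag{4}$$

**Two actions** Take $d=2g+1$ states with a uniform prior, and set

$$z_l(\xi)=d^2\big(r^2(\xi_{2l-1}-1/d),\ Y(\xi_{2l}-1/d)\big),$$

where $Y>0$ bounds the absolute heights of all grid points. This maps $\Xi$ into $Z$. Each basic type $k$ gets $f_k(z(\xi))$ for accepting and $0$ for rejecting. The sender gets $1$ and $0$, respectively.

Let $\Xi^\star$ be the preimage of the targets. By (4), conditions 1 and 2 hold with $u_0=1/2$ and $u_1=1$.

Each target is the image of a vector $\xi$ of sum one whose first $2g$ coordinates are within $1/d^2$ of $1/d$. Its last coordinate is then within $2g/d^2<1/d$ of $1/d$. So $\xi$ and $2\mu-\xi$ are both posteriors, and both lie in $\Xi^\star$ by symmetry. Their equal mixture gives condition 3. This proves (a).

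**Two states** Take a uniform prior and identify $\Xi$ with $[0,1]$. Let $z:[0,1]\to Z$ be a continuous path that visits every target, starts and ends at targets, and is affine on each interval $I_j=[\frac{j-1}J,\frac jJ]$, $j\in[J]$.

Since $Z$ is convex, we can have $J\le(Br^5)^g$. If $g=1$, the targets lie on $r^2$ vertical segments, and traversing these in turn gives $J=2r^2-1$.

Let $z^j$ be the affine extension of the $j$-th piece. Define $\ell_1=0$ and $\ell_{j+1}(\xi)=\ell_j(\xi)+\xi-j/J$. There are $2J$ actions $a_{j,0},a_{j,1}$, worth $0$ and $1$ to the sender. Basic type $k$ gets $\ell_j(\xi)$ from $a_{j,0}$ and $\ell_j(\xi)+\kappa f_k(z^j(\xi))$ from $a_{j,1}$, where $\kappa>0$.

For $\xi\in I_j$ and every $i$,

$$\ell_j(\xi)-\ell_i(\xi)\ge\operatorname{dist}(\xi,I_i),\qquad|f_k(z^i(\xi))-f_k(z(\xi))|\le C\operatorname{dist}(\xi,I_i).$$

The second inequality holds for some $C>0$ because the two functions are Lipschitz and agree on $I_i$. Choose $\kappa<1/C$. Then $a_{i,b}$ is strictly worse than $a_{j,b}$ whenever $\xi\notin I_i$. At a common endpoint of two intervals, the two actions with the same $b$ tie for both players, and the fixed order decides between them.

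So the action depends only on $\xi$ and on whether $k$ accepts $z(\xi)$. Conditions 1 and 2 follow from (4) as before, with $\Xi^\star$ the preimage of the targets. For condition 3, mix the desired posterior with the endpoint of $[0,1]$ farther from it. This proves (b), and (c) for $g_1=1$.

**Many states and many actions** Divide the tasks into $g_1$ groups of $g_2$ tasks each. Within a group there are $J=(Br^5)^{g_2}$ tuples of grid points, which we number by $j\in[J]$. Note that $J$ is even.

Take a regular $J$-gon inscribed in the unit circle. Let $\omega_1,\dots,\omega_J$ be affine functions defining its edges, nonpositive on the polygon, with $\omega_j$ and $\omega_{j+1}$ vanishing at vertex $j$. Indices are cyclic.

Use $d=2g_1+1$ states with a uniform prior. Associate with group $i$ the point

$$y_i(\xi)=d^2(\xi_{2i-1}-1/d,\ \xi_{2i}-1/d).$$

If $y_i(\xi)$ is vertex $j$, the components of $z(\xi)$ in group $i$ form the $j$-th tuple. Otherwise they are fixed points of $Z_0$ lying on no line. Let $\Xi^\star$ consist of the posteriors at which every $y_i$ is a vertex. Condition 3 follows by mixing $\xi$ and $2\mu-\xi$ as above.

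There are $2J+2\le3J$ actions, with the following utilities.

| Action | Receiver in group $i$ | Sender |
|---|---|---|
| $\oplus$ | $0$ | $2/3$ |
| $\ominus$ | $0$ | $1/3$ |
| $\mathsf{out}_j$ | $\omega_j(y_i)$ | $0$ |
| $\mathsf{cut}_j$ | $(\omega_j(y_i)+\omega_{j+1}(y_i))/3$ | $1$ |

Each type has only some actions available, and the others give it utility $-1$. Replace each basic type $k$ by two types in the group of its task, each with a quarter of its probability:

- $k^+$ has $\oplus$, every $\mathsf{out}_j$, and those $\mathsf{cut}_j$ for which $k$ rejects the $j$-th tuple;
- $k^-$ has $\ominus$, every $\mathsf{out}_j$, and those $\mathsf{cut}_j$ for which $k$ accepts the $j$-th tuple.

Add two types of probability $1/4$ each, one having only $\oplus$ and the other only $\ominus$. In total there are at most $12N+2\le14N$ types.

The utility of $\mathsf{cut}_j$ is the average of $0$, $\omega_j$, and $\omega_{j+1}$. It can be optimal only if these three are equal, which happens only at vertex $j$. This leaves three cases for group $i$.

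- If $y_i$ is outside the polygon, all types of the group play the same action $\mathsf{out}_j$.
- If $y_i$ is in the polygon but is not a vertex, every $k^+$ plays $\oplus$ and every $k^-$ plays $\ominus$.
- If $y_i$ is vertex $j$, the pair $(k^+,k^-)$ plays $(\oplus,\mathsf{cut}_j)$ when $k$ accepts the $j$-th tuple, and $(\mathsf{cut}_j,\ominus)$ otherwise.

Each group has mass $1/(2g_1)$. In the last case, exactly half of it plays $\mathsf{cut}_j$, whatever $h$ is. By (4),

$$\mathbb P(\oplus)=\gamma(\xi)+\tfrac14h(z(\xi)),\qquad\mathbb P(\ominus)=\gamma(\xi)-\tfrac14h(z(\xi)),$$

where $\gamma(\xi)\ge1/4$. Neither $\gamma(\xi)$ nor the probability of any other action depends on $h$.

To generate this law from the bit, with probability $1/4$ output $\oplus$ or $\ominus$ according to the bit. The remaining probabilities are nonnegative and independent of $h$, so condition 1 holds.

The sender's expected utility is $h(z(\xi))/12$ plus a term independent of $h$. In the three cases above, a group contributes $0$, $1/(4g_1)$, and $3/(8g_1)$ to that term. The term is therefore constant on $\Xi^\star$ and no larger elsewhere, which gives condition 2. ∎

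### B.2 Proof of Lemma 4

Set $\delta=1/30000$ and $c_0=\delta^2/800$. We may assume that $\tau$ is an integer and that exactly $\tau$ queries are made.

Under (2), we have $|\vartheta(X)|\le1.1\epsilon$, so all bits have means in $[0.44,0.81]$. For $q$ in this interval,

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}\le7(p-q)^2.\tag{5}$$

If $r=1$, take $\zeta=0$. The chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $\sqrt{7c_0/2}<1/10$.

Now let $r\ge2$. All $o(1)$ terms below tend to zero as $r\to\infty$, uniformly in $\epsilon$, $\tau$, and the tester.

**The mask** Put $\lambda=50\sqrt{\ln r}$ and $\sigma=\epsilon/(\lambda\sqrt r)$. Let $\zeta$ have law $\mathcal N(0,\sigma^2I)$ conditioned on (2). The conditioning event is symmetric, so $\zeta$ has mean zero. Inequality (2) allows $5\sqrt{\ln r}$ standard deviations. Before conditioning, it therefore fails with probability at most $8r^8r^{-25/2}=o(1)$.

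Identify each $v\in V$ with the unit vector $\mathbf 1_{X_v}/\sqrt r$. The added weight is then $\sigma\lambda v$. Two points share at most one line, so $\langle v,v'\rangle\in\{0,1/r\}$ for $v\ne v'$. Bounding the row sums of the Gram matrix gives

$$\sum_{v'\in V'}\langle y,v'\rangle^2\le1+|V'|/r\qquad\text{for all }V'\subseteq V,\ \|y\|\le1.\tag{6}$$

**Passing to Gaussian observations** Let $s=\vartheta(X)$, and let $\Phi$ be the standard normal distribution function. Replace the mean $\frac12+o+s$ of each bit by

$$\tfrac12\Phi(\sqrt{8\pi}\,s)+\tfrac12\big(\tfrac12+2o\big).$$

By Taylor's theorem, the change is at most $5|s|^3$. By (5), for each fixed $\vartheta$ the divergence between the new and old transcripts is $O(\tau\epsilon^6)=O(r^{-4}\ln r)$. The replacement therefore costs $o(1)$ in total variation.

The new mean lies in $[0,1]$ for every real $s$. We may thus remove the conditioning on (2) at a further cost of $o(1)$.

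The new bit can be generated from $\sqrt{8\pi}\,s+\mathcal N(0,1)$ and independent coins. It suffices, then, to consider testers that observe

$$Y_t=\langle x_t,\vartheta/\sigma\rangle+\mathcal N(0,1),\qquad x_t=\sqrt{8\pi}\,\sigma\mathbf 1_{X_t},$$

where $X_t$ is the $t$-th pencil. Here $\vartheta/\sigma\sim\mathcal N(\bar\vartheta,I)$, with $\bar\vartheta=0$ or $\bar\vartheta=\lambda v$. The queries satisfy

$$\sum_t\|x_t\|^2\le8\pi\tau\epsilon^2/\lambda^2\le c_0r^4.$$

We fix the tester's coins, so that it is deterministic.

**Integrating out the mask** Define

$$C_t=\Big(I+\sum_{i\le t}x_ix_i^\top\Big)^{-1},\qquad s_t=\sqrt{1+x_t^\top C_{t-1}x_t},\qquad q_t=C_{t-1}x_t/s_t.$$

Given the first $t-1$ observations, $\vartheta/\sigma$ is Gaussian with mean $C_{t-1}(\bar\vartheta+\sum_{i<t}x_iY_i)$ and covariance $C_{t-1}$. Hence

$$U_t:=\Big(Y_t-x_t^\top C_{t-1}\sum_{i<t}x_iY_i\Big)\Big/s_t$$

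has conditional law $\mathcal N(\langle q_t,\bar\vartheta\rangle,1)$. The sequences $U$ and $Y$ determine each other, and $q_t$ is a function of $U_1,\dots,U_{t-1}$.

By the Sherman–Morrison formula, $Q_t:=\sum_{i\le t}q_iq_i^\top=I-C_t$. Also, $\|q_t\|\le\|x_t\|$. Writing $Q=Q_\tau$, we obtain on every transcript

$$0\preceq Q_t\preceq Q\preceq I,\qquad\|Q\|_F^2\le\operatorname{tr}Q\le c_0r^4.\tag{7}$$

Let $P_0$ and $P_v$ be the laws of $U$ for $\bar\vartheta=0$ and $\bar\vartheta=\lambda v$. We must compare $P_0$ with the average of the $P_v$.

**Truncation** Let

$$a_t(v)=\lambda\langle q_t,v\rangle\,\mathbb I\{v^\top Q_tv\le\delta\}.$$

This is determined before $U_t$ is observed, and $\sum_ta_t(v)^2\le\lambda^2\delta=\frac1{12}\ln r$.

Let $\tilde P_v$ be the law under which $U_t$ is conditionally $\mathcal N(a_t(v),1)$. Its density with respect to $P_0$ is

$$L_v=\exp\Big(\sum_t\big(a_t(v)U_t-\tfrac12a_t(v)^2\big)\Big).$$

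The densities of $P_v$ and $\tilde P_v$ agree on the event $\{v^\top Qv\le\delta\}$. Therefore

$$\mathrm{TV}(P_v,\tilde P_v)\le\tilde P_v(v^\top Qv>\delta)\le\delta^{-1}\,\mathbb E_0[L_v\,v^\top Qv].\tag{8}$$

We will use the following fact. If a predictable drift has sum of squares at most $K$, its density has mean $1$ and second moment at most $e^K$ under $P_0$. Indeed, the squared density is at most $e^K$ times the density for twice the drift. In particular, $\mathbb E_0L_v^2\le r^{1/12}$.

**Pairs of points** Let $\rho_{vv'}=\sum_ta_t(v)a_t(v')$, so that $|\rho_{vv'}|\le\frac1{12}\ln r$. We have $L_vL_{v'}=L_{vv'}e^{\rho_{vv'}}$, where $L_{vv'}$ is the density for the drift $a(v)+a(v')$. It satisfies $\mathbb E_0L_{vv'}=1$ and $\mathbb E_0L_{vv'}^2\le r^{1/3}$.

Using $e^{\rho_{vv'}}\le1+r^{1/12}|\rho_{vv'}|$ and Cauchy–Schwarz, we get

$$\mathbb E_0[L_vL_{v'}]\le1+r^{1/4}\sqrt{\mathbb E_0\rho_{vv'}^2}.\tag{9}$$

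Let $t(v)$ be the last $t\in\{0,\dots,\tau\}$ with $v^\top Q_tv\le\delta$, and put $y_v=Q_{t(v)}v$. By (7), $\|y_v\|\le1$. Since $\rho_{vv'}=\lambda^2v^\top Q_{\min\{t(v),t(v')\}}v'$,

$$\rho_{vv'}^2\le\lambda^4\big(\langle y_v,v'\rangle^2+\langle y_{v'},v\rangle^2\big).$$

Let $E\subseteq V\times V$ be a fixed symmetric set of pairs in which each point has at most $\Delta$ partners, where $\Delta\ge r$. By (6), on every transcript,

$$\sum_{(v,v')\in E}\rho_{vv'}^2\le2\lambda^4|V|(1+\Delta/r)\le4\lambda^4|V|\Delta/r.$$

Summing (9) over $E$ and applying Cauchy–Schwarz gives

$$\sum_{(v,v')\in E}\mathbb E_0[L_vL_{v'}]\le|V|\Delta\,(1+2\lambda^2r^{-1/4})=|V|\Delta\,(1+o(1)).\tag{10}$$

**Conclusion** First apply (10) to all pairs, with $\Delta=|V|$. It shows that the $\chi^2$-divergence of $|V|^{-1}\sum_v\tilde P_v$ from $P_0$ is $o(1)$. Their total variation distance is thus $o(1)$.

Next apply (10) to the pairs of distinct points that share a line of $\mathcal L$. Each point lies on $r$ lines, and each line has at most $r^2$ points, so we may take $\Delta=r^3$. For $A=|V|^{-1}\sum_vL_vvv^\top$, with $|V|=r^5$, this yields

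$$\mathbb E_0\|A\|_F^2=\frac1{|V|^2}\sum_{v,v'}\langle v,v'\rangle^2\,\mathbb E_0[L_vL_{v'}]\le\frac{r^{1/12}+r(1+o(1))}{r^5}\le\frac2{r^4}$$

for large $r$. By (7), (8), and Cauchy–Schwarz,

$$\frac1{|V|}\sum_v\mathrm{TV}(P_v,\tilde P_v)\le\frac{\mathbb E_0\operatorname{tr}(QA)}\delta\le\frac{\sqrt{2c_0}}\delta=\frac1{20}.$$

Adding all the errors, the two original hypotheses give transcripts at distance at most $1/20+o(1)$. Choose $r_0$ so that this is at most $1/10$ for $r\ge r_0$. ∎

### B.3 Proof of Lemma 5

Set

$$\tau=\frac{20T}B,\qquad\epsilon=\min\Big\{\frac1{20g},\sqrt{\frac{c_0r^4\ln(2r)}\tau}\Big\}.$$

If $r\ge r_0$, then $T\ge N^3$ and $\ln(2r)\le r$ give $\epsilon\le\sqrt r/(4N)\le1/(20r^2)$. If $r=1$, then $\epsilon\le1/20$. So Lemma 4 applies in both cases.

**The adversary** Let $\bar h=0$ if $r=1$, and $\bar h=\epsilon/(10\sqrt r)$ otherwise. Draw an independent mask for every block of every task, and give line $e$ the weight $\bar h+\zeta_e$. In each task, independently choose a uniform *special block* and a uniform grid point in it. Add $\epsilon/r$ to the $r$ lines through that point.

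These weights are nonnegative, by (2) applied to single lines. For $r=1$, each task has total weight $\epsilon\le1/(4g)$. For $r\ge r_0$, its total weight is at most

$$4Br^4\bar h+\epsilon\le Br^4\epsilon/\sqrt r\le1/(4g).$$

Thus $h$ is a weighting. Draw $k^1,\dots,k^T$ independently from $\pi_h$ before play begins.

**Visits to a special block** Let $T_l$ count the rounds in which $z_l(\xi^t)$ lies on a line of the special block of task $l$. We claim that $\mathbb E\,T_l\le T/4$.

Consider the following tester for that block. It draws the index of the block, all other masks, and the hidden points of the other tasks. It then runs the sender's algorithm, drawing states and signals itself.

In a round that does not visit the block, the tester knows $h(z(\xi^t))$ and draws the bit of Definition 1 itself. In a round that does, it queries the corresponding pencil $X$. The offset is $\bar h|X|$ plus the contribution of the other tasks, and it lies in $[0,1/4]$ by the bounds above. In both cases, condition 1 turns the bit into an action. The tester outputs $1$ if it ever needs more than $\tau$ queries, and $0$ otherwise.

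Under the second hypothesis of Lemma 4, it outputs $1$ with probability $\mathbb P(T_l>\tau)$. Under the first, task $l$ has no added weight, and the interaction is independent of the index of its special block. Each round visits at most one block of the task, so the expected number of visits is then at most $T/B$. By Markov's inequality, the output is $1$ with probability at most $1/20$.

Lemma 4 now gives $\mathbb P(T_l>\tau)\le3/20$. Since $B\ge200$, we obtain $\mathbb E\,T_l\le\tau+3T/20\le T/4$.

**The regret** By condition 2, inequality (2), and the claim, the algorithm's expected average utility is at most

$$u_0+u_1g\,\big(r\bar h+\epsilon/10+\epsilon/4\big).$$

Compare it with the scheme that condition 3 gives for the target formed by the hidden points. This scheme is independent of the masks, which have mean zero. All its posteriors lie in $\Xi^\star$, so their positions lie on exactly $r$ lines in each task. Its expected utility is therefore at least

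$$u_0+u_1g\,\big(r\bar h+\epsilon/2\big).$$

The difference is at least $\frac3{20}u_1g\epsilon\ge g\epsilon/80$, so some fixed sequence of types has at least this regret. Substituting $\epsilon$ proves the lemma. ∎

## C Proof of Theorem 1

**Upper bound** An instance with a single type, action, or state allows zero regret. For all other instances, combine Theorem 2 with Lemma 1, using $18\sqrt6<45$ and the fact that $\Lambda$ is nondecreasing in $n$, $m$, and $d$.

**Few types** Suppose that $n<2800$. In the example of Section 2.2, draw the types independently and uniformly. Every algorithm earns at most $1/2$ per round in expectation. The better of the two schemes described there earns $\frac12+\frac{|G|}{6T}$ per round, where $G$ is the difference between the counts of the two types.

Since $\mathbb EG^2=T$ and $\mathbb EG^4\le3T^2$, Hölder's inequality gives $\mathbb E|G|\ge\sqrt{T/3}$. Thus $\mathcal R^T\ge1/(11\sqrt T)$. As $\Lambda\le n$ is bounded, both lower bounds follow.

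**Choosing a grid game** Now let $n\ge2800$, and define

$$n_1=\lfloor n/2800\rfloor,\qquad d_1=\max\{1,\lfloor(d-1)/2\rfloor\},\qquad g_1=\min\{n_1,d_1\}.$$

Note that $d/4\le d_1\le d$. For $g\le n_1$, let $\bar r(g)=\lfloor(n/(2800g))^{1/4}\rfloor\ge1$.

Given an integer $1\le r'\le\bar r(g)$, put $r=r'$ if $r'\ge r_0$, and $r=1$ otherwise. Let $B$ be the largest even integer with $14gBr^4\le n$. Then

$$B\ge200,\qquad n/28\le N\le n/14,\qquad 3Br^5\le(n/g)^2.$$

Suppose that $T\ge n^3$, and that Lemma 3 gives an instance with at most $m$ actions and $d$ states. Since $g\ln(2r')\le n$, Lemma 5 yields

$$\mathcal R^T=\Omega\Big(\sqrt{ng\ln(2r')/T}\Big).$$

It remains to arrange that $g\ln(2r')=\Omega(\Lambda)$. For $r'=\bar r(g)$, we have $\ln(2r')=\Omega(\ln(n/g))$. Also, any $g\ge n_1/2$ suffices, because $\Lambda\le n$. There are three cases.

*Case 1: $d=2$ and $m<n^2$.* Use Lemma 3(b), with $g=1$ and $r'=\min\{\bar r(1),\lfloor\sqrt{m+2}/2\rfloor\}$. Then $4r^2-2\le m$, and $\ln(2r')=\Omega(\ln m)=\Omega(\Lambda)$.

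*Case 2: $d\ge3$ and $m<(n/g_1)^2$.* Use Lemma 3(a), with $g=g_1$ and $r'=\bar r(g)$. If $g_1=n_1$, we are done. Otherwise $d/4\le g\le d$, and

$$\Lambda\le d\ln m+d\ln(1+n/d)\le16g\ln(n/g).$$

*Case 3: $m\ge(n/g_1)^2$.* Let $g_2\ge1$ be the largest integer such that

$$g_1g_2\le n_1\qquad\text{and}\qquad\big(n/(g_1g_2)\big)^{2g_2}\le m.$$

Use Lemma 3(c), with $g=g_1g_2$ and $r'=\bar r(g)$. The instance has at most $d$ states and at most $3(Br^5)^{g_2}\le(n/g)^{2g_2}\le m$ actions.

If $g\ge n_1/2$, we are done. Otherwise $g_1=d_1$ and $g_1(g_2+1)\le n_1$, so the maximality of $g_2$ gives

$$\ln m<2(g_2+1)\ln\frac n{g_1(g_2+1)}\le4g_2\ln(n/g).$$

Since $1+n/d\le(n/g_1)^2\le m$, we conclude that $\Lambda\le2d\ln m\le32g\ln(n/g)$.

**Arbitrary horizons** Take $r=1$ and $g=g_1=\Omega(\min\{n,d\})$, with $B$ as above. Use Lemma 3(a) if $d\ge3$, and Lemma 3(b) if $d=2$. For $r=1$, Lemma 5 holds for every $T$, and it gives

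$$\mathcal R^T=\Omega\Big(\min\Big\{1,\sqrt{n\min\{n,d\}/T}\Big\}\Big).\qquad∎$$
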